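\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\opt}{^{\star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stp}{\mathrm{stop}}

\title{Solving Multi-Model MDPs at Any Horizon\\ by Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-model Markov decision process (MMDP) asks for one policy that performs well across $M$ candidate models. Existing algorithms either lack a global guarantee or have a cost that grows like the horizon raised to a power of order $M$. Without a horizon, the best known algorithms use exponential space. We show that an $\epsilon$-optimal history-dependent policy can be computed in time $(M/\epsilon)^{O(M)}n^{O(1)}$, where $n$ is the length of the input. The result covers total reward, average reward, reachability and parity criteria, and it allows any efficiently computable monetary risk measure over the models. The algorithm solves linear programs in the low frequencies of an occupancy measure, and their solutions can be rounded to policies with no accumulation of error over time. We also prove matching lower bounds. When $\epsilon$ is written in binary, approximating the optimal return is EXPTIME-complete, already for two models. Under the Exponential Time Hypothesis, the exponent must be linear in $M$.
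\end{abstract}

\section{Introduction}

Multi-model MDPs represent epistemic uncertainty by a finite list of MDPs that share their states and actions~\cite{steimle,buchholz}. One of the models governs the whole process, and the decision maker is not told which one. Actions therefore serve both to collect rewards and to gather evidence about the model.

The dissertation of Su~\cite{su} computes locally optimal Markov policies for finite-horizon MMDPs. It shows that Markov policies can have linear regret, and it proposes policies with limited memory and richer soft-robust objectives as future work. Its later chapters argue for the total reward criterion, which has neither a horizon nor a discount factor, but they study it in a single model. This leaves a basic question. Can one efficiently compute a \emph{globally} near-optimal policy for an MMDP, however long the process runs?

The obstacle is weak evidence. Suppose that two models assign the probabilities $\frac12\pm2^{-n}$ to a transition. A good policy may need exponentially many observations, and a time-invariant finite-state test needs exponentially many states to use them~\cite{hellman}. Rounding the posterior to a grid of polynomial size loses this evidence.

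Our main contribution is an algorithm that overcomes this obstacle. It runs in time $(M/\epsilon)^{O(M)}n^{O(1)}$, where the exponent of $n$ is an absolute constant. To our knowledge, it is the first polynomial-time approximation scheme for undiscounted infinite-horizon MMDPs, even with two models, and the first fixed-parameter scheme for finite horizons. The policy keeps a subset of the models and $M$ real numbers in memory. We also determine the complexity of the approximation problem introduced by Raskin and Sankur~\cite{rs}. Finally, we show that memory is what makes the problem tractable: among Markov policies, it is NP-hard to improve on the trivial approximation ratio $1/M$. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Earlier work & This paper\\
\midrule
Horizon $T$ & time $(MT/\epsilon)^{O(M)}n^{O(1)}$ & time $(M/\epsilon)^{O(M)}(nT)^{O(1)}$\\
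No horizon, fixed $M$, unary $1/\epsilon$ & exponential space & polynomial time\\
No horizon, $M=2$, binary $\epsilon$ & NP-hard, in EXPSPACE & EXPTIME-complete\\
No horizon, any $M$, binary $\epsilon$ & PSPACE-hard, in EXPSPACE & EXPTIME-complete\\
Markov policies & NP-hard & NP-hard to beat $1/M$\\
\bottomrule
\end{tabular}
\caption{Complexity of approximately solving MMDPs. Probabilities are written in binary.}
\label{tab}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:frame} defines the framework and states the theorems. We describe the algorithm in Section~\ref{sec:alg} and analyze it in Section~\ref{sec:err}. Section~\ref{sec:low} proves the lower bounds.

\section{Related Work}\label{sec:related}

\paragraph{Multi-model and latent MDPs}
Steimle et al.~\cite{steimle} show that finite-horizon MMDPs are NP-hard over Markov policies and PSPACE-hard over history-dependent policies. An MMDP is a partially observable MDP, so belief grids and point-based value iteration apply~\cite{lovejoy,pineau}. Their error accumulates over time, which leads to the first bound in Table~\ref{tab}; see~\cite[Example~1]{kwon}. For general partially observable MDPs without discounting, even approximation is undecidable~\cite{madani}.

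\paragraph{Multi-environment MDPs}
The verification literature studies the same model with reachability and parity criteria. Raskin and Sankur~\cite{rs} prove that approximating the worst-case value for two models is decidable and NP-hard. Chatterjee et al.~\cite{cdrs} treat any number of models in doubly exponential space. The closest work is that of Bordais and Raskin~\cite{br}, who consider both the mean and the worst case. Their algorithms use exponential space, or polynomial space when probabilities are written in unary. From this line of work we borrow two ideas: discarding implausible models, and using end components on which several models agree.

\paragraph{Moment relaxations and smoothing}
Linear programs over finitely many moments of an occupancy measure are well established~\cite{helmes,lasserre}. Rounding moment relaxations with positive polynomial kernels is also known~\cite{fang}. Our use of translation invariance and smoothing is related to Krylov's analysis of finite-difference schemes~\cite{krylov}, and changing to a reference probability is standard in filtering~\cite{elliott}. We combine these tools with a controlled reference model and an information budget, which together remove the dependence on the horizon.

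\section{Framework: Multi-model MDPs}\label{sec:frame}

\paragraph{Notation}
Random variables carry a tilde. We write $[M]=\{1,\dots,M\}$, $y^-=\max\{-y,0\}$, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors hold in every coordinate.

\paragraph{MMDPs}
An MMDP has finite sets of states and actions, an initial state $s_0$, and rational transition probabilities $p^m(s'\mid s,a)$ for $m\in[M]$. Its binary encoding has length $n$. A policy $\pi$ may randomize and may depend on all past states and actions. It observes neither the model nor the rewards; observed rewards can be made part of the state.

\paragraph{Criteria}
The return $v_m(\pi)$ in model $m$ is defined by one of the following criteria.
\begin{itemize}
\item[(T)] \emph{Total reward.} In every model, every policy reaches a zero-reward sink $e$ almost surely, and $v_m(\pi)=\E^{m,\pi}\sum_t r^m(\tilde s_t,\tilde a_t)$. Rewards may have both signs. They are scaled so that $\E^{m,\pi}\sum_t|r^m(\tilde s_t,\tilde a_t)|\le1$ for all models, policies and initial states.
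\item[(A)] \emph{Average reward.} The models share rewards $r(s,a)\in[0,1]$, and $v_m(\pi)$ is the expected limit inferior of the average reward.
\item[(P)] \emph{Parity.} States have integer priorities, and $v_m(\pi)$ is the probability that the least priority seen infinitely often is even. Reaching an absorbing target is a special case.
\end{itemize}
Criterion (T) includes finite-horizon and discounted problems, and its scale can be computed with one linear program per model. Criteria (A) and (P) place no assumption on the transitions.

\paragraph{Objective}
Let $\psi\colon\Real^M\to\Real$ be a \emph{monetary risk measure}: it is non-decreasing, and $\psi(v+t\one)=\psi(v)+t$. We assume that $\psi$ can be evaluated to accuracy $\epsilon$ in time polynomial in $n$, $1/\epsilon$ and the length of its argument. The objective is
\[
\rho(\pi)=\psi\bigl(v_1(\pi),\dots,v_M(\pi)\bigr),\qquad \rho\opt=\sup_\pi\rho(\pi).
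\]
The mean under a prior is the objective of~\cite{su}. Other examples are the worst case, the percentile criterion~\cite{delage}, soft-robust objectives~\cite{lobo}, and the entropic risk and entropic value-at-risk over models.

\begin{theorem}\label{thm:main}
Under each of the criteria (T), (A) and (P), and for each rational $\epsilon\in(0,\frac12]$, Algorithm~\ref{alg} computes a policy $\hat\pi$ and a number $\hat\rho$ such that
\[
\rho(\hat\pi)\ge\rho\opt-\epsilon,\qquad |\hat\rho-\rho\opt|\le\epsilon .
\]
It is deterministic and uses $(M/\epsilon)^{O(M)}n^{O(1)}$ bit operations.
\end{theorem}

We may assume that $1/\epsilon$ is an integer. In the \emph{gap problem}, one is given an MMDP and rationals $t$ and $\epsilon$ in binary, and must distinguish $\rho\opt\ge t$ from $\rho\opt\le t-\epsilon$.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] For the mean and for the worst case, under each of the three criteria, the gap problem is EXPTIME-complete. This holds for every fixed $M\ge2$ and when $M$ is part of the input.
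\item[(b)] Under the Exponential Time Hypothesis, no algorithm approximates the optimal mean return within $\epsilon$ in time $C(M)\,(n/\epsilon)^{o(M)}$, for any function $C$. This holds even for finite horizons.
\end{enumerate}
\end{theorem}

\paragraph{Reduction to stopping}
It is convenient to treat all criteria at once. In a \emph{stopping MMDP}, the policy may stop in any state $s$, and then receives $g^m(s)\in[0,1]$. A policy that never stops receives $0$.

\begin{lemma}\label{lem:stop}
Given an MMDP and a rational $\delta\in(0,1)$, one can construct a stopping MMDP with $M$ models and returns $v'$, and an increasing affine map $\iota$ of slope at most $2/\delta$, with the following properties.
\begin{enumerate}
\item[(a)] For each policy $\pi$ there is a stopping policy $\pi'$ with $\iota(v'_m(\pi'))\ge v_m(\pi)-\delta$ for all $m$.
\item[(b)] Each stopping policy $\pi'$ yields a policy $\pi$ with $v_m(\pi)\ge\iota(v_m'(\pi'))-\delta$ for all $m$.
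\end{enumerate}
The construction takes time $2^{O(M)}$ times a polynomial in $n$ and the length of $\delta$.
\end{lemma}
\begin{proof}
\emph{Criterion (T).} In model $m$, divert the pair $(s,a)$ with probability $\delta|r^m(s,a)|$ to a new absorbing state $\oplus$ or $\ominus$, according to the sign of the reward. Let $g^m(\oplus)=1$, $g^m(e)=\frac12$, and $g^m=0$ elsewhere. Absorption is almost sure, so every stopping policy is dominated by one that stops exactly upon absorption. Such policies correspond to the original policies. Writing $\tilde r_t$ for the reward at time $t$ in the original model,
\[
v'_m(\pi)=\frac12+\frac\delta2\,\E^{m,\pi}\sum_t\tilde r_t\prod_{j<t}(1-\delta|\tilde r_j|).
\]
With $\iota(y)=(2y-1)/\delta$, the scaling of the rewards gives
\[
|\iota(v'_m(\pi))-v_m(\pi)|\le\delta\,\E^{m,\pi}\sum_j|\tilde r_j|\sum_{t>j}|\tilde r_t|\le\delta .
\]

\emph{Criteria (A) and (P).} Let $\iota$ be the identity. For each nonempty $U\subseteq[M]$, form an ordinary MDP that keeps the pairs $(s,a)$ on which all models in $U$ agree and sends the other pairs to a sink of value $0$. Its optimal values $h(s,U)$ and an optimal stationary policy can be computed in polynomial time~\cite{puterman,cjh}. Add an action ``commit to $U$'' that leads from $s$ to a new absorbing state with payoff $h(s,U)\one[m\in U]$. The original states have payoff $0$. To obtain (b), follow the optimal stationary policy after committing. The payoff of a run is non-negative and does not depend on any finite prefix, so this earns at least $h(s,U)$ in each $m\in U$.

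For (a), fix $\pi$. Let $\tilde C$ be the set of pairs used infinitely often, and let $\tilde U$ be the set of models that match the limiting transition frequencies on $\tilde C$. Almost surely in model $m$, we have $m\in\tilde U$, the set $\tilde C$ is an end component, and the payoff of the run is at most the optimal value within $\tilde C$, which is the same from all its states~\cite{dealfaro,puterman}. The payoff is therefore at most $h(\tilde s_t,\tilde U)$ for all large $t$. Let $\tilde U_t$ be the most probable value of $\tilde U$ given the first $t$ steps, under the uniform mixture of the models. By L\'evy's zero--one law, $\tilde U_t=\tilde U$ for all large $t$, almost surely in every model. By Fatou's lemma, committing to $\tilde U_t$ at a sufficiently late fixed time $t$ satisfies (a).
\end{proof}

\section{Linear Programming Algorithm}\label{sec:alg}

In this section and the next, we fix a stopping MMDP, write $v_m$ for its returns, and fix an accuracy $\epsilon_0\in(0,1)$. We use the parameters
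\[
N=\lceil10M^2/\epsilon_0\rceil,\qquad \Lambda=N^7,\qquad K=N^{18},
\]
which we have not optimized. The construction has three steps. We first express all $M$ returns through likelihood ratios in a single MDP. We then wrap the log-likelihood ratios around a circle. Finally, we impose the flow equations of this MDP only at low frequencies.

\subsection{Reference MDP}

The \emph{reference MDP} has states $x=(s,U)$, where $U\subseteq[M]$ is the set of active models. It starts in $x_0=(s_0,[M])$. An action $u$ is either $\stp$ or a pair $(a,k)$. Here $k\in\{0,\dots,N^3\}^M$ is a nonzero vector of model weights supported on $U$. After the action $(a,k)$, the state $s'$ is drawn from
\[
q(s')=\frac{\sum_mk_m\,p^m(s'\mid s,a)}{\sum_mk_m}.
\]
When $q(s')>0$, define
\[
d_m=\begin{cases}p^m(s'\mid s,a)/q(s')-1&\text{if }k_m>0,\\0&\text{if }k_m=0,\end{cases}
\qquad
U'=\{m\mid k_m>0,\ 1+d_m\ge N^{-2}\}.
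\]
The next state is $x'=(s',U')$, and we write $q(x'\mid x,u)$ for its probability. By construction,
\begin{equation}\label{eq:d}
\E_q[\tilde d_m]=0\quad\text{for each }m,\qquad\sum_mk_md_m=0\quad\text{for each }s'.
\end{equation}
The \emph{information cost} of the action is $I(x,u)=\E_q\|\tilde d\|^2$, and $I(x,\stp)=0$. A policy $\sigma$ of the reference MDP is \emph{admissible} if its stopping time $\tilde\tau$ is almost surely finite and
\begin{equation}\label{eq:budget}
\E^\sigma\sum_{t<\tilde\tau}I(\tilde x_t,\tilde u_t)\le N^3 .
\end{equation}
The likelihood ratios of the active models are
\[
\tilde L_{0,m}=1,\qquad \tilde L_{t+1,m}=\tilde L_{t,m}\,(1+\tilde d_{t,m})\,\one[m\in\tilde U_{t+1}].
\]
Any $\sigma$ can be run in the MMDP: play $a$, observe $s'$, update $U$, and stop if $q(s')=0$. A finite history on which $m$ remains active has probability in model $m$ equal to $L_{t,m}$ times its probability in the reference MDP. We call this the \emph{change of measure} identity.

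\subsection{Phases}

Let $\T=\Real/\Lambda\Z$, with its uniform probability measure, and let $\chi(\theta)=e^{2\pi i\theta/\Lambda}$. For each transition $(x,u,x')$ and each $m\in U'$, choose a real increment $\Delta_m$ such that
\begin{equation}\label{eq:delta}
\log(1+d_m)-N^{-5}d_m^2\le\Delta_m\le\log(1+d_m),\qquad\chi(\Delta_m)\in\mathbb{Q}+i\mathbb{Q}.
\end{equation}
If $d_m=0$, take $\Delta_m=0$. Otherwise the interval has length at least $2^{-\mathrm{poly}(n,\log N)}$, and the rational parametrization of the unit circle yields a suitable $\chi(\Delta_m)$ in polynomial time. For $m\notin U'$, set $\Delta_m=0$. The \emph{phase} at time $t$ is $\tilde\ell_t=\sum_{j<t}\tilde\Delta_j\in\Real^M$.

We replace the exponential function by the $\Lambda$-periodic function $\varphi$ defined by
\[
\varphi(y)=\max\bigl\{0,\ \min\{e^y-1/N,\ N,\ N(\Lambda/2-y)\}\bigr\},\qquad|y|\le\Lambda/2 .
\]
It vanishes at $\pm\Lambda/2$, takes values in $[0,N]$, and is $2N$-Lipschitz. It also satisfies
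\begin{equation}\label{eq:phi}
\varphi(y)\le e^y+\frac{2N}{\Lambda}\,y^-\quad\text{for all }y,\qquad
\varphi(y)\ge e^y-\frac1N\quad\text{for }y\le\log N .
\end{equation}
The payoffs and returns of the reference MDP are
\[
R_m(x,\theta)=g^m(s)\,\one[m\in U]\,\varphi(\theta_m),\qquad
J_m(\sigma)=\E^\sigma R_m(\tilde x_{\tilde\tau},\tilde\ell_{\tilde\tau}).
\]

Let $\Omega=\{\omega\in\Z^M\mid\|\omega\|_\infty<K\}$ and $\chi_\omega(\theta)=\prod_m\chi(\theta_m)^{\omega_m}$. The product Fej\'er kernel is
\[
F=\sum_{\omega\in\Omega}\hat F(\omega)\chi_\omega,\qquad\hat F(\omega)=\prod_m\bigl(1-|\omega_m|/K\bigr).
\]
It is an even probability density on $\T^M$~\cite{zygmund}. Finally, fix a set $G\subset\T$ of $O(K)$ points whose gaps have length at most $\Lambda/(32K)$ and whose images under $\chi$ have rational coordinates of $O(\log K)$ bits.

\subsection{Algorithm}

The linear program has a variable $y(x,u,\theta)\ge0$ for each state $x$, action $u$ and point $\theta\in G^M$. Its constraints are, for all $x'$ and all $\omega\in\Omega$,
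\begin{multline}\label{eq:flow}
\sum_{u,\theta}y(x',u,\theta)\chi_\omega(\theta)=\one[x'=x_0]\,\hat F(\omega)\\
+\sum_{x,\;u\ne\stp,\;\theta}y(x,u,\theta)\,q(x'\mid x,u)\,\chi_\omega\bigl(\theta+\Delta(x,u,x')\bigr),
\end{multline}
together with
\begin{equation}\label{eq:lpbudget}
\sum_{x,u,\theta}y(x,u,\theta)\,I(x,u)\le N^3 .
\end{equation}
The real and imaginary parts of~\eqref{eq:flow} have rational coefficients. With rational numbers $\hat R_m$ within $1/N$ of $R_m$, the returns predicted by $y$ are
\[
z_m(y)=\sum_{x,\theta}y(x,\stp,\theta)\,\hat R_m(x,\theta).
\]

A feasible $y$ defines the non-negative trigonometric polynomials
\[
f(x,u,\theta)=\sum_{\theta'\in G^M}y(x,u,\theta')F(\theta-\theta'),\qquad f(x,\theta)=\sum_uf(x,u,\theta).
\]
The policy $\sigma_y$ draws $\tilde\theta_0\in\T^M$ from the density $F*F$ and maintains $\tilde\theta_t=\tilde\theta_0+\tilde\ell_t$ modulo $\Lambda$. It chooses $u$ with probability
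\[
\sigma_y(u\mid x,\theta)=f(x,u,\theta)/f(x,\theta),
\]
and it stops if the denominator is zero. The program uses a grid, but the policy never rounds its phase to that grid.

\begin{algorithm}[h]
\caption{Low-frequency linear programming for MMDPs}\label{alg}
\textbf{Input}: MMDP, risk measure $\psi$, accuracy $\epsilon$\\
\textbf{Output}: Policy $\hat\pi$ and value $\hat\rho$
\begin{algorithmic}[1]
\STATE Apply Lemma~\ref{lem:stop} with $\delta=\epsilon/10$, and set $\epsilon_0=\delta^2$
\FOR{each target $b\in(\epsilon_0\Z\cap[-2,1])^M$}
\STATE Search for $y\ge0$ that satisfies \eqref{eq:flow}, \eqref{eq:lpbudget} and $z(y)\ge b$
\STATE If one exists, evaluate $\psi(\iota(b_1),\dots,\iota(b_M))$ within $\delta$
\ENDFOR
\STATE Let $\hat\rho$ be the largest value found, and let $y$ be the corresponding solution
\STATE \textbf{return} $\hat\rho$ and the policy obtained from $\sigma_y$ by Lemma~\ref{lem:stop}(b)
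\end{algorithmic}
\end{algorithm}

For the mean and the worst case, the loop can be replaced by a single linear program.

\section{Error Bounds}\label{sec:err}

We first compare the MMDP with the reference MDP, and then compare the reference MDP with the linear program.

\subsection{The Information Budget}

A policy could exploit the periodicity of $\varphi$ by driving a log-likelihood ratio down through a full period. The budget~\eqref{eq:budget} prevents this.

\begin{lemma}\label{lem:A}
Every admissible $\sigma$, when run in the MMDP, satisfies $v_m(\sigma)\ge J_m(\sigma)-4/N$ for all $m$.
\end{lemma}
\begin{proof}
The change of measure identity and the upper bound in~\eqref{eq:delta} give
\[
v_m(\sigma)\ge\E^\sigma\bigl[g^m(\tilde s_{\tilde\tau})\tilde L_{\tilde\tau,m}\bigr]
\ge\E^\sigma\bigl[g^m(\tilde s_{\tilde\tau})\one[m\in\tilde U_{\tilde\tau}]\,e^{\tilde\ell_{\tilde\tau,m}}\bigr].
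\]
Every transition satisfies $\Delta_m\ge d_m-(N^2+1)d_m^2$. For $m\in U'$, this follows from $\log(1+d)\ge d-d^2/(1+d)$. For $m\notin U'$, it holds because $d_m\le0=\Delta_m$. By~\eqref{eq:d} and~\eqref{eq:budget}, the partial sums of $\tilde d_{t,m}$ form a martingale with second moment at most $N^3$. Therefore
\[
\E^\sigma\tilde\ell_{\tilde\tau,m}^{\,-}\le N^{3/2}+(N^2+1)N^3\le2N^5 .
\]
The first inequality in~\eqref{eq:phi} now gives $J_m(\sigma)\le v_m(\sigma)+4N^6/\Lambda$.
\end{proof}

The next lemma shows that the budget costs little. Its proof lets the weights $k$ track the posterior.

\begin{lemma}\label{lem:B}
For each stopping policy $\pi$ there is an admissible $\sigma$ with a bounded stopping time such that $J_m(\sigma)\ge v_m(\pi)-(2M^2+5)/N$ for all $m$.
\end{lemma}
\begin{proof}
Force $\pi$ to stop by a fixed time, chosen so that each return falls by at most $1/N$. Let $W=\sum_mL_m$. The policy $\sigma$ stops when $\pi$ does, when $W>N$, or when $L_m<1/N$ for all $m$. Otherwise it takes the action $a$ of $\pi$ and the weights
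\[
k_m=\lceil N^2L_m\rceil\ \text{ if }L_m\ge1/N,\qquad k_m=0\ \text{ otherwise}.
\]

\emph{Budget.} Consider one step from the vector $L$, and let $D_m=L_md_m$. Then $\E\tilde D=0$, and the next vector satisfies $0\le L'\le L+D$. Whenever $k_m>0$, we have $|L_m-k_m/N^2|\le L_m/N$. Hence~\eqref{eq:d} gives
\[
\Bigl(\sum_mD_m\Bigr)^2=\Bigl(\sum_m(L_m-k_m/N^2)\,d_m\Bigr)^2\le\frac M{N^2}\|D\|^2\le\frac14\|D\|^2 .
\]
The potential $\Phi(L)=(\sum_mL_m)^2-\frac12\|L\|^2$ is non-decreasing on $\Real_+^M$ and is at least $W^2/2$. It satisfies
\[
\E\,\Phi(\tilde L')\le\Phi(L)+\E\Bigl(\sum_m\tilde D_m\Bigr)^2-\frac12\E\|\tilde D\|^2\le\Phi(L)-\frac14\E\|\tilde D\|^2 .
\]
Summing over time yields
\begin{equation}\label{eq:pot}
\frac12\,\E^\sigma\tilde W_{\tilde\tau}^2+\frac14\,\E^\sigma\sum_{t<\tilde\tau}\|\tilde D_t\|^2\le M^2 .
\end{equation}
Because $\|d\|\le N\|D\|$, the total information cost is at most $4M^2N^2\le N^3$.

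\emph{Return.} Run $\sigma$ in model $m$, and consider two bad events. The first is that the product $\prod_{j<t}(1+\tilde d_{j,m})$ falls below $1/N$ at some time $t\le\tilde\tau$. Until this happens, $m$ is active and has positive weight. Indeed, a removal with $k_m>0$ requires $L_m(1+d_m)<N\cdot N^{-2}$. The histories at which the product first falls below $1/N$ are disjoint events, and each has likelihood ratio below $1/N$. So the first bad event has probability at most $1/N$ in model $m$.

The second bad event is that $\sigma$ stops with $m$ active and $W>N$. By the change of measure identity and~\eqref{eq:pot}, its probability is
\[
\E^\sigma\bigl[\tilde L_{\tilde\tau,m}\one[\tilde W_{\tilde\tau}>N]\bigr]\le2M^2/N .
\]
Outside these events, $\sigma$ stops together with $\pi$, with $m$ active and $W\le N$. Including the initial truncation, we obtain
\[
\E^\sigma\bigl[g^m(\tilde s_{\tilde\tau})\tilde L_{\tilde\tau,m}\one[\tilde W_{\tilde\tau}\le N]\bigr]\ge v_m(\pi)-(2M^2+2)/N .
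\]
When $m$ is active and $W\le N$, \eqref{eq:delta}, \eqref{eq:phi} and the Lipschitz property give
\[
\varphi(\ell_{\tau,m})\ge L_{\tau,m}-\frac1N-2N^{-4}\sum_{t<\tau}d_{t,m}^2 .
\]
The last term has expectation at most $2/N$, which proves the claim.
\end{proof}

\subsection{Low Frequencies Suffice}

We need two facts about trigonometric polynomials. The second is a standard positive quadrature argument; compare~\cite{mnw}. Write $|\xi|$ for the distance from $\xi\in\T$ to $0$.

\begin{lemma}\label{lem:trig}
\begin{enumerate}
\item[(a)] If $\E\chi(\tilde\xi)=1-1/K$, then $2N\,\E|\tilde\xi|\le1/N$.
\item[(b)] There are weights $w\ge0$ on $G^M$ such that $\sum_\theta w(\theta)h(\theta)=\int h$ for every trigonometric polynomial $h$ of degree at most $2K$ in each coordinate.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $1-\cos2\pi t\ge8t^2$ for $|t|\le\frac12$. It gives $\E|\tilde\xi|\le\Lambda/\sqrt{8K}\le1/(2N^2)$.

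For (b), it suffices to treat one coordinate and take products. Rescale the circle to length $1$. By Farkas' lemma, we must show that $\int h\ge0$ whenever a real $h$ of degree at most $2K$ is non-negative on $G$. On each gap of $G$, the function $h^-$ is at most the integral of $|h'|$ over that gap. Bernstein's inequality $\int|h'|\le4\pi K\int|h|$ from~\cite{zygmund} then gives
\[
\int h^-\le\frac1{32K}\int|h'|\le\frac12\int|h| .
\]
Thus $\int h=\int|h|-2\int h^-\ge0$.
\end{proof}

\begin{lemma}\label{lem:C}
For each admissible $\sigma$ with a bounded stopping time, there is a feasible $y$ with $z_m(y)\ge J_m(\sigma)-2/N$ for all $m$.
\end{lemma}
\begin{proof}
Define
\[
y(x,u,\theta)=w(\theta)\,\E^\sigma\sum_{t\le\tilde\tau}\one[\tilde x_t=x,\ \tilde u_t=u]\,F(\theta-\tilde\ell_t)\ \ge0 .
\]
Lemma~\ref{lem:trig}(b) shows that, for every $\ell$ and every $\omega\in\Omega$,
\begin{equation}\label{eq:quad}
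\sum_\theta w(\theta)F(\theta-\ell)\chi_\omega(\theta)=\hat F(\omega)\chi_\omega(\ell).
\end{equation}
The left side of~\eqref{eq:flow} is therefore $\hat F(\omega)\,\E^\sigma\sum_{t\le\tilde\tau}\one[\tilde x_t=x']\chi_\omega(\tilde\ell_t)$. Separating $t=0$ and conditioning each other term on the preceding step gives the right side. The case $\omega=0$ of~\eqref{eq:quad} turns~\eqref{eq:budget} into~\eqref{eq:lpbudget}.

By~\eqref{eq:quad}, the numbers $w(\theta)F(\theta-\ell)$ form a probability distribution under which $\theta_m-\ell_m$ satisfies the hypothesis of Lemma~\ref{lem:trig}(a). Replacing $\ell$ by $\theta$ thus changes the expected payoff by at most $1/N$. Replacing $R_m$ by $\hat R_m$ costs another $1/N$.
\end{proof}

The following lemma explains why the horizon does not appear. Convolution with $F$ removes every frequency that the program ignores, and so it produces an \emph{exact} flow.

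\begin{lemma}\label{lem:D}
For each feasible $y$, the policy $\sigma_y$ is admissible and $J_m(\sigma_y)\ge z_m(y)-4/N$ for all $m$.
\end{lemma}
\begin{proof}
Let $\mu(x,\theta)=\one[x=x_0](F*F)(\theta)$. We claim that, for all $x'$ and all $\theta\in\T^M$,
\begin{equation}\label{eq:exact}
f(x',\theta)=\mu(x',\theta)+\sum_{x,\;u\ne\stp}q(x'\mid x,u)\,f\bigl(x,u,\theta-\Delta(x,u,x')\bigr).
\end{equation}
Both sides are trigonometric polynomials with frequencies in $\Omega$. Integrating them against $\chi_\omega$ gives the two sides of~\eqref{eq:flow}, multiplied by $\hat F(\omega)$. This proves the claim.

Under $\sigma_y$, the pair $(\tilde x_t,\tilde\theta_t)$ is a Markov chain, killed upon stopping, with initial density $\mu$. Let $P$ be the positive linear operator that advances its density by one step. Equation~\eqref{eq:exact} says that $f=\mu+Pf$. Because $f\ge0$, iteration gives
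\[
\sum_{t\ge0}P^t\mu\le f .
\]
Since $f$ is integrable, $\sigma_y$ stops in finite expected time. Its information cost is at most the left side of~\eqref{eq:lpbudget}, so it is admissible.

The same inequality shows that the density of $(\tilde x_{\tilde\tau},\tilde\theta_{\tilde\tau})$ is at most $f(x,\stp,\theta)$. Summing~\eqref{eq:flow} over $x'$ at $\omega=0$ shows that $f(\cdot,\stp,\cdot)$ has total mass $1$. The two densities are therefore equal. Lemma~\ref{lem:trig}(a) now gives
\[
\E^{\sigma_y}R_m(\tilde x_{\tilde\tau},\tilde\theta_{\tilde\tau})
=\sum_{x,\theta'}y(x,\stp,\theta')\int F(\theta-\theta')R_m(x,\theta)\,d\theta\ \ge\ z_m(y)-\frac2N .
\]
Finally, $\tilde\ell_{\tilde\tau}=\tilde\theta_{\tilde\tau}-\tilde\theta_0$ modulo $\Lambda$. Replacing $\tilde\theta_{\tilde\tau}$ by $\tilde\ell_{\tilde\tau}$ costs at most $2N\,\E|\tilde\theta_{0,m}|\le2/N$, because $\tilde\theta_0$ is a sum of two variables with density $F$.
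\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:B} and~\ref{lem:C}, each stopping policy has a feasible $y$ whose predictions are at least its returns minus $(2M^2+7)/N\le\epsilon_0$. By Lemmas~\ref{lem:A} and~\ref{lem:D}, the returns of $\sigma_y$ are at least the predictions of $y$ minus $8/N\le\epsilon_0$.

Now let $v$ denote the returns of the original MMDP, and recall that $\iota$ has slope at most $2/\delta$ and $\epsilon_0=\delta^2$. For any policy $\pi$, Lemma~\ref{lem:stop}(a) and rounding down give a feasible target $b$ with $\iota(b_m)\ge v_m(\pi)-5\delta$ for all $m$. Conversely, by Lemma~\ref{lem:stop}(b), the policy obtained from a feasible target $b$ has returns at least $\iota(b_m)-3\delta$. Since $\psi$ is monetary and is evaluated within $\delta$,
\[
\hat\rho-4\delta\le\rho(\hat\pi)\le\rho\opt\le\hat\rho+6\delta .
\]
This proves both guarantees.

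There are $(1/\epsilon)^{O(M)}$ targets. Each program has $N^{O(M)}n^{O(1)}$ variables and constraints. Each coefficient is built from rational numbers of polynomial length and their powers with exponents below $K$, so its length is $(Nn)^{O(1)}$. Linear programming takes polynomial time, and $N=O(M^2/\epsilon^2)$.
\end{proof}

\section{Lower Bounds}\label{sec:low}

\subsection{History-dependent Policies}

Raskin and Sankur~\cite{rs} obtain NP-hardness by storing numbers in likelihood ratios. We show that two models can store an integer counter and also charge for its square.

\begin{lemma}\label{lem:square}
Consider an ordinary MDP with a sink, rational rewards $r(s,a)$, and increments $w(s,a)\in\Z^k$, where $|r|,\|w\|_\infty\le D$. Suppose that the absorption time satisfies $\E\tilde\tau^3\le\Theta$ under every policy, and that $D$ and $\Theta$ are positive integers. Let $\tilde c_t=\sum_{i<t}\tilde w_i$. One can construct in polynomial time an MMDP with $2k$ models whose uniform mean total reward, under every policy, is within $1/50$ of
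\begin{equation}\label{eq:square}
\E\Bigl[\,\sum_{t<\tilde\tau}\tilde r_t-\|\tilde c_{\tilde\tau}\|^2\Bigr].
\end{equation}
Dividing its rewards by $(2kD\Theta)^{O(1)}$ gives the scaling required in (T).
\end{lemma}
\begin{proof}
Let $\eta=1/(100kD^3\Theta)$, and index the models by $(j,\pm)$ for $j\in[k]$. In model $(j,\pm)$, the pair $(s,a)$ has reward
\[
r-\|w\|^2\mp2kw_j/\eta .
\]
It leads to the sink with probability $\eta(D\mp w_j)$ and otherwise follows the given MDP.

The probability of an unabsorbed history of length $t$ is its probability in the given MDP times $\Pi_{j,\pm}=\prod_{i<t}(1-\eta D\pm\eta w_{i,j})$. The Bonferroni inequalities give
\[
|\Pi_{j,\pm}-1|\le2\eta Dt,\qquad|\Pi_{j,+}-\Pi_{j,-}-2\eta c_{t,j}|\le2\eta^2D^2t^2 .
\]
Weight the rewards at time $t$ by $\Pi_{j,\pm}$ and average over the models. The result is within $6k\eta D^3t^2$ of
\[
r_t-\|w_t\|^2-2\langle w_t,c_t\rangle=r_t-\|c_{t+1}\|^2+\|c_t\|^2 .
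\]
The sum over $t<\tilde\tau$ telescopes, and the expected total error is at most $2k\eta D^3\Theta=1/50$. The last claim follows from the size of the rewards and from $\E\tilde\tau\le\Theta$.
\end{proof}

We also use a theorem of Goldwasser, Kalai and Rothblum~\cite{gkr}: every language in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. By padding, every language in EXPTIME has a public-coin interactive proof whose verifier uses polynomial space and exponential time. The verifier reads its coins and the prover's bits once. Some prover makes it accept a yes-instance with probability at least $2/3$, and no prover makes it accept a no-instance with probability above $1/3$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) Membership follows from Theorem~\ref{thm:main}. For hardness, fix a verifier as above and an input. Let its work tape have $B$ binary cells $b_0,\dots,b_{B-1}$, initially zero, and let it always halt within $T$ steps. Both $B$ and $\log T$ are polynomial. Set $Z=10T$.

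We construct an MDP of polynomial size with $k=1$. Its states record the control state of the verifier, the head positions and the last coin. The tape is represented only by the counter $c=Z\sum_ib_i2^i$. One step of the verifier is simulated as follows.
\begin{enumerate}
\item The policy claims a value $b$ for the scanned cell $i$.
\item With probability $1/Z$, the simulation ends in an \emph{audit}. The audit subtracts $Zb2^i$. For each $j\ne i$, the policy then subtracts either $Z2^j$ or $0$, and the process moves to the sink.
\item Otherwise the verifier makes its move, using a fair coin or a bit chosen by the policy. If it writes $b'$, the counter increases by $Z(b'-b)2^i$.
\end{enumerate}
When the verifier halts, the reward is $1$ if it accepts and $0$ otherwise. The policy then subtracts $Z2^j$ or $0$ for each $j$, and the process moves to the sink. There are no other rewards. Because of the audits, $\E\tilde\tau^3=O((T+B)^3)$ under every policy.

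On a yes-instance, the policy can follow the honest prover and make true claims. It can then always finish with $c=0$, and each run avoids all audits with probability at least $9/10$. So~\eqref{eq:square} is at least $3/5$.

Now consider a no-instance and any policy. Runs with no false claim contribute at most $1/3$, since they are runs of the verifier against some prover. At the first false claim, the counter still represents the tape. An audit at that step leaves a nonzero multiple of $Z$, by the uniqueness of binary expansions. Conditional on this history, the expected penalty is at least $Z^2/Z\ge1$, while the reward is at most $1$. So~\eqref{eq:square} is at most $1/3$.

Lemma~\ref{lem:square} now gives a two-model instance of (T) with a gap of $2^{-\mathrm{poly}}$ for the mean. The first construction in Lemma~\ref{lem:stop}, with a sufficiently small $\delta=2^{-\mathrm{poly}}$, turns it into a reachability instance; the payoff $\frac12$ is implemented by a fair coin. All runs of this instance are absorbed, so it can be expressed under each of the three criteria.

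For the worst case, add an initial fair coin. One outcome starts the reachability instance. After the other outcome, the policy names a model and reaches the target exactly when it is right. By randomizing this guess, it can equalize the two returns. The optimal worst-case return is therefore $\frac14$ plus half the optimal mean return. For $M>2$, duplicate a model and divide its prior weight among the copies.

(b) Consider a system of $\nu$ equations, each requiring a sum of at most three binary variables to equal $1$. Under the Exponential Time Hypothesis, solvability cannot be decided in time $O(2^{\gamma\nu})$ for some $\gamma>0$. This follows from the sparsification lemma~\cite{ipz} and the linear-size reduction to one-in-three satisfiability~\cite{schaefer}.

Fix $k$ and divide the equations into $k$ nearly equal groups. Encode each group as one equation in base $4$, where no carries occur. Consider an MDP that sets the variables one at a time, adds the corresponding columns to a counter in $\Z^k$, and finally subtracts the right-hand side. Here $D=4^{\lceil\nu/k\rceil}$ and $\tilde\tau\le3\nu+1$. The optimal value of~\eqref{eq:square} is $0$ if the system is solvable, and at most $-1$ otherwise.

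Lemma~\ref{lem:square} gives a finite-horizon instance with $M=2k$ and $n/\epsilon\le2^{O(\nu/k)}(k\nu)^{O(1)}$. For a large enough fixed $k$, an algorithm with exponent $o(M)$ would solve it in time $O(2^{\gamma\nu})$.
\end{proof}

\subsection{Markov Policies}

Suppose that the horizon is finite and the rewards are non-negative. Solve each model separately, and keep the policy whose weighted return in its own model is largest. This Markov policy earns at least a fraction $1/M$ of the optimal mean return. The next proposition sharpens the NP-hardness results of~\cite{steimle,buchholz}. Unless P${}={}$NP, no polynomial-time algorithm that returns Markov policies has a better constant guarantee, even against the best Markov policy.

\begin{proposition}
Fix $M\ge2$ and $0<\epsilon<1-1/M$. For finite-horizon MMDPs with uniform weights and returns in $[0,1]$, it is NP-hard to distinguish whether the best Markov policy has mean return $1$ or at most $1/M+\epsilon$.
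\end{proposition}
\begin{proof}
Take a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses. A \emph{block} for the pair of models $(m,m')$ has three steps. First, model $m$ moves to a uniformly random clause, and model $m'$ moves to a uniformly random variable. Second, the policy selects a literal of that clause or variable and moves to the state of that literal. Third, it guesses whether the model is $m$ or $m'$, and a wrong guess ends the process. The other models pass through the block on separate states. Concatenate $J=\lceil2\nu\log(1/\epsilon)\rceil$ blocks for every pair, and give a reward of $1$ at the end.

If the formula is satisfiable, select true literals at clauses and false literals at variables. The literal then identifies the model, and the return is $1$.

Suppose that the formula is unsatisfiable. The mean return is affine in each decision rule, so it suffices to consider deterministic Markov policies. In a given block, regard the literals selected at the variables as false. Some clause has only false literals, so some literal is reached in both models, with conditional probability at least $1/\nu$ in each. The guess at this literal is wrong for one of the two models. For each pair, one model suffers in this way in at least $J/2$ blocks, and its return is at most $(1-1/\nu)^{J/2}\le\epsilon$. Hence at most one model has a return above $\epsilon$.
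\end{proof}

\section{Conclusions and Future Work}

For any fixed number of models, MMDPs admit a fully polynomial-time additive approximation scheme, with or without a horizon and under general risk measures over the models. A near-optimal policy needs only a bounded amount of information, and low-frequency flow constraints suffice to construct it. The dependence on $1/\epsilon$ cannot be made polylogarithmic, because P${}\ne{}$EXPTIME. Its exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

The results are theoretical. The constants in the exponent are large, and we have not evaluated the algorithm numerically. The policy has a rational description, but we have specified its execution in real arithmetic. Sharper kernels could reduce the size of the program considerably. It would also be useful to know whether $M$ in the exponent can be replaced by the dimension of a parametric family of models, which would cover MMDPs built from many posterior samples.

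\end{document}
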